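# A short proof of asymptotic regularity for iterated PCA and iterated 2-means on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Szlam's theorem that, when a bounded domain in $\mathbb R^d$ is subdivided by iterated PCA or iterated optimal 2-means, the cells at each point outside a set of codimension two eventually have eccentricity bounded in terms of $d$. The argument extends to optimal $k$-means, with a bound depending on $d$ and $k$.

**Keywords:** hierarchical clustering, PCA, $k$-means, eccentricity, inradius.

## 1 Introduction and results

A hierarchy of clusters can be built by splitting a data set in two and then applying the same rule to each piece. One would like the pieces to be roughly round after many steps. We consider this question for two common rules, when the data fill a region of $\mathbb R^d$ uniformly.

Let $U\subset\mathbb R^d$ be nonempty, bounded and open, with volume $|U|$ and centroid $c$. Write $\operatorname{avg}_U$ for the mean over $y\in U$. The variance of $U$ along a unit vector $v$ is
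$$\sigma_U^2(v)=\operatorname{avg}_U\langle y-c,v\rangle^2 .$$
Its extreme values $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of the covariance matrix. The *eccentricity* of $U$ is $e(U)=\lambda_{\max}/\lambda_{\min}$.

The *PCA rule* cuts $U$ by the hyperplane through $c$ normal to a direction of largest variance. The *$k$-means rule* takes a partition into sets $C_1,\dots,C_k$, with centroids $c_1,\dots,c_k$, that globally minimizes the energy $|U|^{-1}\sum_i\int_{C_i}\|y-c_i\|^2\,dy$. We use the standard description of such partitions [2, Chapter I]. The $c_i$ are distinct, the $C_i$ are their Voronoi regions in $U$ up to null sets, and the energy is the minimum of
$$F(S)=\operatorname{avg}_U\operatorname{dist}(y,S)^2\tag{1}$$
over sets $S$ of at most $k$ points. In particular, 2-means cuts along the perpendicular bisector of $c_1c_2$. In either rule, ties may be broken arbitrarily.

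Starting from a set $A$ at level $0$ and iterating a rule, we obtain a tree of *cells*. We discard the cutting hyperplanes, so every cell is of the form $A\cap P$, where $P$ is an intersection of finitely many open half-spaces. The statements below concern all cells whose closure contains a given point, so it does not matter to which side a point on a cut is assigned.

The following two propositions are due to Szlam [5]. We state them with the constant that our proof gives.

**Proposition 1.1.** *Let a nonempty bounded open set $A\subset\mathbb R^d$ be subdivided by iterated PCA. There is a set $E\subset A$, which is a union of compact $(d-2)$-dimensional polytopes, only finitely many of them meeting any compact subset of $A$, with the following property. For each $x\in A\setminus E$ there is an $N$ such that every cell $U$ of level at least $N$ with $x\in\overline U$ satisfies*
$$e(U)<(65d^2)^{2d+3}.$$

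**Proposition 1.2.** *The same statement, with the same constant, holds for iterated 2-means.*

A few remarks:

1. The two-stage plan and the choice of $E$ come from [5]: first show that the cells shrink and become polytopes, then bound the eccentricity of the polytopes. In [5] the first stage analyzes a limiting cell, separately for each rule. The second uses a spectral gap to separate long and short directions, and traps the ancestors of a thin cell in a cone. Here the first stage is a packing argument, and the second is a linear recursion on at most $d+1$ numbers. No result of [5] is used.

2. Both stages use only one property of the rule: each child reaches a distance from the cut comparable to the diameter of its parent.

3. Several ingredients are known. For convex sets, a sharper form of lemma 2.1 is in Kannan, Lovász and Simonovits [3]. The moment estimate in lemma 2.2 and the comparison with PCA in lemma 3.1 appear, in slightly different form, in Verma, Kpotufe and Dasgupta [6, §4.1], who use them to bound average cell diameters. Balancing the normals at the contact points of an inscribed ball is the classical first step towards Steinhagen's theorem; see [1]. What we add to it is to order these normals by the time of the cut.

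4. In related work, Pach and Tardos [4] show that planar convex bodies stay fat under repeated equal-area cuts perpendicular to a diameter. Their argument uses a planar measure of roundness.

## 2 Proof of proposition 1.1

Set $\delta=1/(64d^2)$. Cells near $\partial A$ need not be convex, so we work with a weaker condition. For $0<\theta\le1$, call a nonempty bounded open set $U$ *$\theta$-convex* if there is a point $x$ with
$$(1-\theta)x+\theta\operatorname{conv}U\subset U.\tag{2}$$
Convex sets are $1$-convex. Let $w_U(v)=\sup_{a,b\in U}\langle a-b,v\rangle$ be the width of $U$ along $v$.

**Lemma 2.1.** *If $U$ is $\theta$-convex, then $\sigma_U^2(v)\ge2\delta\theta^{d+2}w_U(v)^2$ for every unit vector $v$. In particular, $\lambda_{\max}\ge2\delta\theta^{d+2}(\operatorname{diam}U)^2$.*

*Proof.* Put the centroid of $U$ at the origin and let $t=1/(2d)$. For $a\in U$, the set
$$H_a=(1-\theta)x+\theta\bigl(ta+(1-t)U\bigr)$$
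lies in $U$ by (2). Its volume is $\theta^d(1-t)^d|U|\ge\theta^d|U|/2$, and its centroid is $h_a=(1-\theta)x+\theta ta$. Given $a,b\in U$, we have $h_a-h_b=\theta t(a-b)$. After exchanging $a$ and $b$ if necessary, $|\langle h_a,v\rangle|\ge\theta t|\langle a-b,v\rangle|/2$. By Jensen's inequality,
$$\sigma_U^2(v)\ge\frac1{|U|}\int_{H_a}\langle y,v\rangle^2dy\ge\frac{\theta^d}{2}\langle h_a,v\rangle^2\ge\frac{\theta^{d+2}}{32d^2}\langle a-b,v\rangle^2.\qquad\square$$

**Lemma 2.2.** *If a $\theta$-convex set $U$ is cut by PCA, then each child contains a point at distance at least $\delta\theta^{d+2}\operatorname{diam}U$ from the cutting hyperplane.*

*Proof.* Put the centroid at the origin and let $v$ be the unit normal of the cut. Since $|\langle y,v\rangle|\le\operatorname{diam}U$ on $U$, lemma 2.1 gives
$$m:=\operatorname{avg}_U|\langle y,v\rangle|\ge\frac{\lambda_{\max}}{\operatorname{diam}U}\ge2\delta\theta^{d+2}\operatorname{diam}U.\tag{3}$$
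The function $\langle y,v\rangle$ has mean zero, so its positive and negative parts both have mean $m/2$. Each of them is therefore at least $m/2$ somewhere in $U$. $\square$

From here on, the rule enters only through lemma 2.2. Applied to the child that is left behind, it shows that cells shrink. Applied to the child that is kept, it shows that they are round.

**Lemma 2.3.** *For every compact $L\subset A$ and every $\rho>0$ there is an $N$ such that each cell of level at least $N$ whose closure meets $L$ has diameter less than $\rho$.*

*Proof.* Fix $\theta\in(0,1]$ with $\theta\operatorname{diam}A<\operatorname{dist}(L,\partial A)$. Every cell $U=A\cap P$ whose closure contains a point $x\in L$ is $\theta$-convex. Indeed, let $y\in\operatorname{conv}U$. The point $(1-\theta)x+\theta y$ lies in the open convex set $P$, because $x\in\overline P$ and $y\in P$. It lies in $A$, because it is within $\theta\operatorname{diam}A$ of $x$.

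Suppose such a cell $U_n$, of level $n$, has diameter at least $\rho$. Let $U_0\supset\dots\supset U_n$ be its line of ancestors. For each $j<n$, lemma 2.2 gives a point $y_j$ in the sibling of $U_{j+1}$ at distance at least $\delta\theta^{d+2}\rho$ from $U_{j+1}$. The points $y_i$ with $i>j$ lie in $U_{j+1}$. Thus $y_0,\dots,y_{n-1}$ are pairwise at least $\delta\theta^{d+2}\rho$ apart. They lie in the bounded set $A$, so $n$ is bounded in terms of $A$, $\theta$ and $\rho$. $\square$

By a face of an open polytope we mean a closed face of its closure. A *facet* is a face of dimension $d-1$.

**Lemma 2.4.** *Let $Q$ be a cell which is a convex polytope, and let $U\subset Q$ be a cell of diameter $D$ whose closure meets at most one facet of $Q$. Then $U$ contains an open ball of radius $r\ge(1+1/\delta)^{-(d+1)}D$.*

*Proof.* The cell $U$ is defined by finitely many inequalities $f>0$, where $f$ is affine and $\|\nabla f\|=1$. There is one for each facet of $Q$ and one for each cut leading from $Q$ to $U$. Let $z$ maximize $\min_f f$ over $\overline U$, and let $r>0$ be the maximum. Then $B(z,r)\subset U$.

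Call $f$ *active* if $f(z)=r$. An active $f$ vanishes at $z-r\nabla f\in\overline U$, so at most one active function comes from a facet of $Q$. The origin lies in the convex hull of the active gradients, since otherwise a small displacement of $z$ would increase all the active functions, and hence the minimum. By Carathéodory's theorem, there are active functions $f_1,\dots,f_p$ with $p\le d+1$, and weights $\alpha_i\ge0$ of sum $1$, such that $\sum\alpha_i\nabla f_i=0$. The function $\sum\alpha_if_i$ is then constant, and evaluating it at $z$ gives
$$\alpha_1f_1+\dots+\alpha_pf_p\equiv r.\tag{4}$$

Number the $f_i$ from the most recent cut to the oldest, putting the facet of $Q$ last if it occurs. We claim that for every $i$,
$$\delta\alpha_i\le r/D+\alpha_1+\dots+\alpha_{i-1}.\tag{5}$$

Suppose $f_i$ comes from the cut of a cell $W\subset Q$, and let $W'$ be the child of $W$ containing $U$. Since $W$ is convex, lemma 2.2 gives $y\in W'$ with $f_i(y)\ge\delta\operatorname{diam}W$. The older functions $f_j$, $j>i$, are positive on $W'$. The newer ones, $j<i$, satisfy $f_j(y)\ge f_j(z)-\|y-z\|\ge-\operatorname{diam}W$. Evaluating (4) at $y$, we get
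$$r\ge(\delta\alpha_i-\alpha_1-\dots-\alpha_{i-1})\operatorname{diam}W,$$
and (5) follows because $\operatorname{diam}W\ge D$. If instead $f_i$ comes from a facet of $Q$, then $i=p$ and $\alpha_p=\|\sum_{j<p}\alpha_j\nabla f_j\|\le\sum_{j<p}\alpha_j$, which again gives (5).

By (5), the sums $s_i=r/D+\alpha_1+\dots+\alpha_i$ satisfy $s_i\le(1+1/\delta)s_{i-1}$. Hence $1\le s_p\le(1+1/\delta)^{d+1}r/D$. $\square$

*Proof of proposition 1.1.* Call a cell $U=A\cap P$ *interior* if $\overline U\subset A$. In that case $U=\overline U\cap P$ is both open and closed in the connected set $P$, so $U=P$ is a convex polytope. Let $\mathcal Q$ be the family of interior cells whose parent is not interior. Let $E$ be the union of their $(d-2)$-dimensional faces; this is empty if $d=1$.

Let $L\subset A$ be compact. By lemma 2.3 with $\rho=\operatorname{dist}(L,\partial A)$, all cells of sufficiently high level whose closures meet $L$ are interior. So only finitely many members of $\mathcal Q$ have closures meeting $L$, and $E$ has the stated form.

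Now let $x\in A\setminus E$. A point on two facets of a polytope lies on a $(d-2)$-dimensional face. Hence $x$ lies on at most one facet of each of the finitely many $Q\in\mathcal Q$ with $x\in\overline Q$. Choose a ball $B(x,\rho)\subset A$ that meets at most one facet of each of these $Q$, and take $N$ from lemma 2.3 for this $\rho$ and $L=\{x\}$.

If $U$ has level at least $N$ and $x\in\overline U$, then $\overline U\subset B(x,\rho)$. So $U$ is interior, it lies in one of these $Q$, and lemma 2.4 applies. Every width of $U$ is at least $2r$, so lemma 2.1 with $\theta=1$ gives $\lambda_{\min}\ge8\delta r^2$. Since $\lambda_{\max}\le D^2$,
$$e(U)\le\frac{D^2}{8\delta r^2}\le8d^2(1+64d^2)^{2d+2}<(65d^2)^{2d+3}.\qquad\square$$

## 3 Proof of proposition 1.2

Only lemma 2.2 needs a replacement.

**Lemma 3.1.** *If a $\theta$-convex set $U$ is cut by 2-means, then each child contains a point at distance at least $\delta\theta^{d+2}\operatorname{diam}U$ from the cutting hyperplane.*

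*Proof.* Put the centroid of $U$ at the origin. Let $v$ be a direction of largest variance and let $m$ be as in (3). Let the two children have centroids $c_1,c_2$ and volume fractions $\mu_1,\mu_2$. Comparing their energy with (1) for the two points $\pm mv$ gives
$$\operatorname{avg}_U\|y\|^2-\mu_1\|c_1\|^2-\mu_2\|c_2\|^2\le F(\{mv,-mv\})=\operatorname{avg}_U\|y\|^2-m^2.$$
So $\|c_i\|\ge m$ for some $i$. The origin lies between $c_1$ and $c_2$, and therefore $\|c_1-c_2\|\ge m$. On either child, the mean distance to the bisector is $\|c_1-c_2\|/2\ge m/2$, and (3) finishes the proof. $\square$

With lemma 3.1 substituted for lemma 2.2, the rest of section 2 applies word for word and proves proposition 1.2. $\square$

## 4 Iterated $k$-means

Szlam asks whether a similar theorem holds for $k>2$ [5, §5, question 3]. The argument above answers this after one more estimate. This section is not needed for propositions 1.1 and 1.2.

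**Proposition 4.1.** *For each fixed $k\ge2$, proposition 1.1 holds for iterated $k$-means, with the bound on $e(U)$ replaced by a constant depending only on $d$ and $k$.*

*Proof.* Let $U$ satisfy (2) and have diameter $D$. Put $\tau=\theta/(6k)$ and $\eta(\theta)=\frac12\tau^{(d+2)/2}$. Let $S$ be the set of centroids of an optimal partition of $U$, let $c_1,c_2$ be any two of them, and let $S'=S\setminus\{c_1\}$. Reassigning $C_1$ from its centroid $c_1$ to $c_2$ shows that
$$F(S')\le F(S)+\|c_1-c_2\|^2 .$$

Choose $k$ collinear points $a\in\operatorname{conv}U$ with spacing $D/k$. The open balls of radius $3\tau D$ about the $k$ points $q=(1-\theta)x+\theta a$ are disjoint, so one of them misses $S'$. Fix the corresponding $a$ and $q$. By (2), the set $q+\tau(U-a)$ lies in $U$. It has volume $\tau^d|U|$, and its points are within $\tau D$ of $q$ and at least $2\tau D$ from $S'$. By optimality,
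$$F(S)\le F(S'\cup\{q\})\le F(S')-3\tau^{d+2}D^2 .$$

The two inequalities give $\|c_1-c_2\|\ge2\eta(\theta)D$. As in lemma 3.1, for each of the $k-1$ bisectors defining a child, that child contains a point at distance at least $\eta(\theta)D$ from the bisector.

We use this in place of lemma 2.2. In lemma 2.3, take $y_j$ in any sibling of $U_{j+1}$, at distance at least $\eta(\theta)\rho$ from the bisector between the two. In lemma 2.4, each step now contributes $k-1$ functions, which we order arbitrarily among themselves. All of them are positive on the child $W'$, so (5) holds with $\eta(1)$ in place of $\delta$. The concluding argument of section 2 then gives $e(U)\le8d^2(1+1/\eta(1))^{2d+2}$. $\square$

## 5 Conclusions and further work

On a bounded domain, the shrinking of the cells and their eventual roundness away from $E$ both follow from a lower bound on how far each child extends from a cut. The proof leaves two of the problems raised in [5] in particular unresolved:

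1. Our constant is $d^{O(d)}$, so it is super-exponential, as are those of [5]. The value of $1/\delta$ is only quadratic in $d$, and the large loss comes from iterating (5). Can the bound be made polynomial in $d$?

2. Identity (4) depends on the cuts being flat. Does it have a substitute for curved cuts, such as the nodal sets of Neumann eigenfunctions?
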